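# Technical Note—The Cost of Limiting Price Changes: A Horizon-Free $K/m$ Law for Arbitrary Demand Models

Claude

*Autonomous unpublished manuscript*

A seller knows that demand follows one of $K$ models and may change price at most $m$ times in $T$ periods. Earlier work compares this seller with a clairvoyant, on a fixed instance and over a long horizon. We ask how much revenue the limit itself costs. We show that every pricing policy can be converted into an $m$-change policy that, under each model, gives up at most a share $O(K\log^5 m/m)$ of the clairvoyant's revenue. The bound does not depend on the horizon, the price set, the demand distributions or their separation. The same conversion can instead keep regret within a factor $1+O(K\log^5 T/m)$, up to a vanishing term. We prove that both bounds are tight up to the logarithms.

*Key words:* revenue management, dynamic pricing, demand learning, limited price changes, sufficient statistics

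## 1. Introduction

A marketplace for daily deals can learn the demand for a new deal by adjusting its price, but it wants to do so rarely. Motivated by this situation at Groupon, Cheung, Simchi-Levi and Wang (2017) study a seller with $K$ demand hypotheses and at most $m$ price changes. When the optimal prices separate the hypotheses, they show that the optimal regret is of order $\log^{(m)}T$, the $m$-fold iterated logarithm. They conclude that a few price changes deliver most of the value of dynamic pricing.

That conclusion concerns a fixed instance with a long horizon. The constant in their upper bound grows as the inverse square of the distance between hypotheses. When the hypotheses are close, or sales are sparse, the bound can exceed the total revenue. In such cases even an unrestricted seller has large regret, so the comparison with a clairvoyant does not reveal how much of the loss is due to the limit.

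We therefore compare the restricted seller with an unrestricted one who is equally uninformed. The unrestricted seller may use any policy, such as the Bayes-optimal one, and may post a new price in every period. How many price changes are needed to match her revenue, under every hypothesis, to within a share $\epsilon$ of the clairvoyant's?

Our main result is that the answer is $K/\epsilon$, up to logarithms in $K$ and $1/\epsilon$. Equivalently, for $m\ge K\ge 3$, the worst-case share of revenue lost to the limit lies between $cK/m$ and $CK\log^5 m/m$, where $c$ and $C$ are absolute constants. The worst case is taken over all horizons, price sets and demand distributions.

The result has two implications. First, a budget of price changes can be set from the number of hypotheses alone. Second, a policy can be designed without regard to the budget and converted afterwards. The conversion preserves business rules such as a negotiated opening price, markdowns only, or a price floor. With $K\epsilon^{-1}\mathrm{polylog}(T)$ changes it also preserves regret within a factor $1+\epsilon$.

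Section 2 reviews the literature and Section 3 states the model. Section 4 proves the upper and lower bounds and extends the upper bound to infinite demand families. Section 5 concludes.

## 2. Related Literature

Harrison et al. (2012) study pricing with two demand hypotheses and unrestricted price changes. The closest work to ours is Cheung et al. (2017). Limited price changes under other demand assumptions are considered by Broder (2011), Chen et al. (2020) and Perakis and Singhvi (2024). For bandits and reinforcement learning with few switches, see Abbasi-Yadkori et al. (2011), Perchet et al. (2016), Simchi-Levi and Xu (2019) and Xiong et al. (2023). These papers design particular algorithms and bound their regret against a clairvoyant. Our guarantee is relative to an arbitrary policy, and it holds instance by instance with a factor close to one.

Some general conversions are known. Mini-batching (Arora et al. 2012) transfers worst-case regret bounds, at a loss that grows with the batch length. Storing observations in one queue per action, as Joulani et al. (2013) do for delayed feedback, simulates a policy exactly, but at a cost proportional to the number of actions. Krylov (1999) bounds the loss from piecewise constant controls of a diffusion, with constants that depend on its coefficients. To our knowledge, no earlier bound is free of the horizon, the action set and the noise law.

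The proof borrows several ideas.

- Switching with probability equal to a total variation distance comes from lazy online learning (Kalai and Vempala 2005, Geulen et al. 2010).
- Regenerating data from a sufficient statistic is classical. Axelrod et al. (2022) use it for sample amplification.
- Our stopping rule is the filling scheme of Chacon and Ornstein (1960) and Rost (1971).
- Lemma 2 uses the link between entropy growth and near-invariance of random walks (Kaimanovich and Vershik 1983), and the argument behind Hopf's maximal inequality (Garsia 1965).

## 3. Problem Formulation

A seller with unlimited supply chooses a price $P_t$ from a set $\mathcal P\subset\mathbb R_+$ in each period $t=1,\dots,T$. She then observes a demand $X_t\in\{0,1,2,\dots\}$. There is a set $\Phi$ of $K$ demand models. Under model $i$, demand at price $p$ has distribution $f_i(\cdot\mid p)$ and mean $d_i(p)$, independently of the past.

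The seller knows these distributions but not $i$. Let $r_i(p)=p\,d_i(p)$ and $r_i^*=\sup_p r_i(p)$. We assume only that $r_i^*<\infty$.

### 3.1. Pricing Policies

Policies are non-anticipating and may be randomized. A *phase* is a maximal run of periods at one price. An *$m$-change policy* has at most $m+1$ phases on every demand sequence. For a policy $\pi$ and a set $S$ of prices, define
$$R_i^\pi=\mathbb E_i^\pi\sum_{t=1}^T r_i(P_t),\qquad \mathrm{Regret}_i^\pi=Tr_i^*-R_i^\pi,\qquad N_i^\pi(S)=\mathbb E_i^\pi\sum_{t=1}^T I(P_t\in S).$$
Let $\mathrm{Regret}_\Phi^\pi=\max_i\mathrm{Regret}_i^\pi$.

We say that $\pi'$ *follows* $\pi$ if every price sequence of $\pi'$, with consecutive repetitions removed, is a subsequence of a price sequence of $\pi$ that has the same first price. This relation is transitive, and it preserves the business rules mentioned in Section 1.

An *action* $a$ consists of a price and a rule that decides, from the demands seen during the action, when to stop. An action lasts at most $T$ periods. Its *outcome* $x$ is the observed demand sequence, which has length $|x|$ and probability $f_i(x\mid a)$ under model $i$.

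A deterministic policy with at most $n$ phases can be written as $n$ actions $a_1,\dots,a_n$. Each action is determined by the earlier outcomes, and the lengths sum to $T$. If there are fewer than $n$ phases, we append actions of length zero.

### 3.2. Notations

Logarithms are natural, and $\log^5x=(\log x)^5$. For finitely supported signed measures on $\mathbb Z^D$, products and powers denote convolution, and $1$ is the unit mass at the origin. Inequalities between measures are pointwise. We write $\|\cdot\|$ for the $\ell^1$ norm and $H$ for Shannon entropy.

## 4. Main Results: Upper and Lower Bounds on the Cost of the Limit

### 4.1. Upper Bound

We propose a policy LAZY that runs a given policy $\pi$ on simulated sales. Real sales are converted into vectors of log-likelihoods and deposited in an account. Simulated sales are paid for by withdrawals. In this way, evidence gathered at one price can be spent at another.

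**Definition 1.** Let $J\ge5$ be an integer and $\eta=2^{-5J}$. A *code* of dimension $D$ and precision $J$ consists of reference distributions $f_0(\cdot\mid a)$ and vectors $z(a,x)\in\mathbb Z^D$, with entries at most $2^{6J}$ in absolute value, such that:

1. The first two entries of $z(a,x)$ are $1$ and $\lfloor |x|/(\eta T)\rfloor$.
2. For each model $i$ there is a linear form $u_i$ such that $g_i(x\mid a):=f_0(x\mid a)e^{u_i(z(a,x))}$ satisfies $g_i\ge f_i$ and $\sum_xg_i(x\mid a)\le e^{2\eta}$ for every $a$.

If $K\le2^J$, there is always a code of dimension $K+2$. Take $f_0=\frac1K\sum_if_i$, and let
$$z_{i+2}=\big\lceil\eta^{-1}\log\max\{\eta,\,f_i/f_0\}\big\rceil,\qquad u_i(z)=\eta z_{i+2}. \tag{1}$$
Then $f_i\le g_i\le e^\eta(f_i+\eta f_0)$, which gives condition 2. The entries are bounded as required because $f_i/f_0\le K$.

The policy buys real observations in blocks of random size. For $\epsilon\in(0,1]$ let $\alpha=\epsilon/J^3$, and define
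$$A_b(v)=\frac1b\sum_{j=0}^{b-1}v^j,\qquad \psi(v)=1+\alpha\sum_{b\in\{2,4,\dots,2^J\}}\frac{A_b(v)-1}{b},\qquad \phi=\psi^{J^2}.$$
The polynomial $\phi$ is the generating function of a random integer $\xi$ with $0\le\xi\le J^22^J$ and $\mathbb E\xi\le J^3\alpha/2\le\epsilon$.

---

**Algorithm 1** Policy LAZY

INPUT: A deterministic policy $\pi$ written as $n$ actions, a code, and $\epsilon$.

Set the balance $Y=0\in\mathbb Z^D$ and the measure $M_0=1$. For rounds $t=1,\dots,n$:

1. Let $a_t$ be the action of $\pi$ after the simulated outcomes $x_1,\dots,x_{t-1}$. Let $\nu_t$ be the law of $z(a_t,x)$ under $f_0(\cdot\mid a_t)$. Set $M_t=M_{t-1}\,\phi(\nu_t)$ and $M_t'=\nu_tM_t$.
2. With probability $q_t(Y):=\big(1-M_t'(Y)/M_{t-1}(Y)\big)_+$, declare the round *active*. Otherwise go to step 4.
3. (Deposit) Draw $\xi$. Perform $a_t$ in the market $1+\xi$ times, and add the vectors $z$ of the outcomes to $Y$. This is one *block*. With probability $\big(1-M_{t-1}(Y)/M_t'(Y)\big)_+$ go to step 4. Otherwise repeat step 3.
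4. (Withdrawal) Draw $x_t=x$ with probability $f_0(x\mid a_t)\,M_t(Y-z(a_t,x))/M_t'(Y)$. Subtract $z(a_t,x_t)$ from $Y$.

Stop after $T$ real periods. Keep the current price to the end of the horizon if the rounds run out, if an outcome with $f_0=0$ occurs, or if the number of active rounds is about to exceed $15000DJ^5/\epsilon$.

---

The price can change only at the start of an active round. We analyze the *free run*, in which the horizon and the cap on active rounds are ignored. Let $\mathbb P_0$ be its law when real outcomes are drawn from $f_0$. Write $h_t=(x_1,\dots,x_t)$, and let $Y_t$ be the balance after round $t$. Let $f_0(h_t)=\prod_{s\le t}f_0(x_s\mid a_s)$, and define $f_i(h_t)$ and $g_i(h_t)$ in the same way.

**Lemma 1 (Simulation Lemma).** *We have $\mathbb P_0(h_t,\,Y_t=y)=f_0(h_t)M_t(y)$. Under $\mathbb P_0$ and given $h_{t-1}$, the expected number of blocks begun from balance $y$ in round $t$ is $M_{t-1}(y)$.*

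The next lemma says that most rounds are inactive. It requires no regularity of the measures $\nu_t$.

**Lemma 2 (Stability Lemma).** *Let $n\le2^J$, and let $\nu_1,\dots,\nu_n$ be any probability measures on $\mathbb Z^D\cap[-2^{6J},2^{6J}]^D$. Define $M_t$ and $q_t$ as in Algorithm 1. There are sets $B_t$ and numbers $\theta_t$, depending only on $\nu_1,\dots,\nu_t$, such that*
$$q_t\le\theta_t\ \text{ on }\ \mathrm{supp}(M_{t-1})\setminus B_t,\qquad M_{t-1}(B_t)\le2n2^{-J},\qquad\sum_{t=1}^n\theta_t\le 4700DJ^5/\epsilon .$$

Both lemmas are proved in Appendix A. Our main theorem bounds the time spent in every set of prices.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every instance, every policy $\pi$, and all $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is a policy $\pi'$ that follows $\pi$, changes price at most*
$$\frac{CK}{\epsilon}\log^5\frac K\delta$$
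*times, and satisfies*
$$N_i^{\pi'}(S)\le(1+\epsilon)N_i^\pi(S)+\delta T\qquad\text{for all } i \text{ and } S. \tag{2}$$

*Proof Idea of Theorem 1.* The balance records the difference between real and simulated log-likelihoods. A simulation that is exact under $\mathbb P_0$ is therefore almost exact under every model. By Lemma 2, one pass of LAZY reduces $n$ phases to about $K\log^5n/\epsilon$. Since an action may be a whole phase, we can apply LAZY to its own output. Repeating this removes the dependence on $T$.

*Proof of Theorem 1.* We first analyze one pass. Let $\pi$ be deterministic with $n\le2^J$ actions, and fix any code. Round 1 is always active, because $M_1'(0)=0$. Hence LAZY follows $\pi$. It has at most $15000DJ^5/\epsilon$ phases by construction. We claim that
$$N_i^{\mathsf{LAZY}}(S)\le(1+\epsilon)N_i^\pi(S)+10n^22^{-J}T. \tag{3}$$

**Change of measure.** Fix $i$. For a measure $M$ write $\widetilde M(y)=e^{u_i(y)}M(y)$. This operation commutes with convolution. The mass of $\widetilde\nu_t$ lies in $[1,e^{2\eta}]$. Let $\bar\nu_t$ be its normalization, and build $\bar M_t,\bar M_t',\bar q_t$ from the measures $\bar\nu_t$ as in Algorithm 1.

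Both $M_t$ and $M_t'$ are polynomials in $\nu_1,\dots,\nu_t$ with nonnegative coefficients and degree at most $1+nJ^22^J\le2^{3J}$. With $\rho=\exp(2\eta2^{3J})\le1+2^{-J}$, it follows that
$$\bar M_t\le\widetilde M_t\le\rho\bar M_t,\qquad \bar M'_t\le\widetilde M'_t\le\rho\bar M'_t .$$
Since $M_t'/M_{t-1}=\widetilde M_t'/\widetilde M_{t-1}$, we obtain
$$q_t\le\bar q_t+1-1/\rho\le \bar q_t+2^{-J}. \tag{4}$$

At the start of any round or block, the sum of the vectors $z$ over real outcomes equals their sum over simulated outcomes plus $Y$. The internal randomization is the same under $\mathbb P_i$ and $\mathbb P_0$. So if the simulated history is $h$, the likelihood ratio of the run so far is at most $e^{u_i(Y)}g_i(h)/f_0(h)$. Lemma 1 now gives
$$\mathbb P_i(h_{t-1},\,Y_{t-1}=y)\le\rho\,g_i(h_{t-1})\bar M_{t-1}(y), \tag{5}$$
$$\mathbb E_i[\text{number of blocks in round }t;\ h_{t-1}]\le\rho\,g_i(h_{t-1}). \tag{6}$$
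We also have $g_i(h_t)\ge f_i(h_t)$ and $\sum_{h_t}g_i(h_t)\le e^{2\eta n}\le\rho$.

**Time spent in $S$.** Let $\tau(a)\le T$ be the expected length of action $a$ under model $i$ if its price is in $S$, and let $\tau(a)=0$ otherwise. Then $N_i^\pi(S)=\sum_t\sum_{h_{t-1}}f_i(h_{t-1})\tau(a_t)$. Once begun, a block spends expected time at most $(1+\epsilon)\tau(a_t)$ in $S$. By (6), the expected time that the free run spends in $S$ is at most
$$(1+\epsilon)\rho\sum_t\sum_{h_{t-1}}g_i(h_{t-1})\tau(a_t)\le(1+\epsilon)\rho\big[N_i^\pi(S)+n(\rho-1)T\big]\le(1+\epsilon)N_i^\pi(S)+5n2^{-J}T .$$

**The cap.** Apply Lemma 2 to $\bar\nu_1,\dots,\bar\nu_n$ along each simulated history. The set $B_t$ depends only on $h_{t-1}$. By (5), the probability that $Y_{t-1}\in B_t$ for some $t$ is at most $2\rho^2n^22^{-J}$. Outside this event, (4) gives $\sum_tq_t(Y_{t-1})\le\Theta:=5000DJ^5/\epsilon$.

Let $Z_t$ count the active rounds up to round $t$. The process $2^{Z_t}\exp(-\sum_{s\le t}q_s(Y_{s-1}))$ is a supermartingale, because $1+q\le e^q$. Therefore
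$$\mathbb P_i(Z_n>3\Theta)\le2\rho^2n^22^{-J}+e^\Theta2^{-3\Theta}\le4n^22^{-J}.$$
Reaching the cap adds at most $T$ periods in $S$.

**The end of the horizon.** The final balance lies in the support of $M_n$, so its second entry is nonnegative. The simulated outcomes have total length $T$. Hence the free run lasts at least $T-n\eta T$ real periods, and keeping the last price adds at most $2^{-J}T$ periods. Adding the three contributions proves (3).

**Iteration.** Consider any policy with at most $n\ge2$ phases. Use the code (1) with $J=\lceil\log_2(10Kn^2/\delta)\rceil$. If the policy is randomized, first draw its random seed and then apply LAZY. By (3), the resulting policy satisfies (2), and it has at most
$$C_0K\epsilon^{-1}\log^5(Kn/\delta) \tag{7}$$
phases, for an absolute constant $C_0$.

Let $n_*=(K/\delta)^{c_0}$, where $c_0\ge20$ is a sufficiently large absolute integer. Start from $\pi$ with $n=T$. While $n>n_*$, make a pass with both tolerances equal to $n^{-1/4}$. Since $K\le n^{1/8}$ and $n>2^{c_0}$, the bound (7) is at most $C_0n^{3/8}(2\log n)^5\le\sqrt n$. So we may replace $n$ by $\lfloor\sqrt n\rfloor$.

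Each such pass increases $N_i(S)$ by at most $2n^{-1/4}T$. In reverse order, the values of $n$ used are at least $n_*,n_*^2,n_*^4,\dots$. The total increase is thus at most $4n_*^{-1/4}T\le\delta T/4$.

Finally, make one pass with tolerances $\epsilon$ and $\delta/2$. The result follows $\pi$ and satisfies (2). The bound (7) with $n\le n_*$ gives the stated number of price changes. □

**Corollary 1.** *There is an absolute constant $C_1$ such that the following hold for every instance, every policy $\pi$ and all $m,T\ge2$.*

*(a) Some $m$-change policy $\pi'$ that follows $\pi$ satisfies, for all $i$,*
$$R_i^{\pi'}\ge R_i^\pi-\frac{C_1K\log^5m}{m}\,Tr_i^* .$$

*(b) If $m\ge C_1K\log^5T$, some $m$-change policy $\pi'$ that follows $\pi$ satisfies, for all $i$,*
$$\mathrm{Regret}_i^{\pi'}\le\Big(1+\frac{C_1K\log^5T}{m}\Big)\mathrm{Regret}_i^\pi+\frac{r_i^*}{T}.$$

*Proof of Corollary 1.* We have $\mathrm{Regret}_i^\pi=\int_0^{r_i^*}N_i^\pi(\{p:r_i^*-r_i(p)>s\})\,ds$. So (2) implies
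$$\mathrm{Regret}_i^{\pi'}\le(1+\epsilon)\mathrm{Regret}_i^\pi+\delta Tr_i^*.$$
Part (a) is trivial unless $C_1K\log^5m\le m$. In that case take $\delta=1/m$ and $\epsilon=CK\log^5(m^2)/m$, and use $\mathrm{Regret}_i^\pi\le Tr_i^*$. Part (b) is trivial unless $m<T$. In that case take $\delta=T^{-2}$ and $\epsilon=CK\log^5(T^3)/m$. □

**Remark 1.** The term $\delta T$ cannot be dropped while the number of changes stays independent of $T$. Cheung et al. (2017, Theorem 2 and Proposition 1) give instances on which an unrestricted policy has bounded regret, but every $m$-change policy has regret $\Omega(\log^{(m)}T)$.

**Remark 2.** LAZY uses the demand distributions, whereas the policy of Cheung et al. needs only their means and a tail bound. Our constants are large, and computing $M_t$ directly can take time exponential in $K$. Theorem 1 determines what is achievable, but it does not supply a practical algorithm.

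### 4.2. Lower Bound

We now show that the rate $K/m$ is necessary in both parts of Corollary 1. In particular, the factor $K/\epsilon$ in Theorem 1 is optimal up to logarithms, even when $\delta=\epsilon$.

**Theorem 2 (Lower Bound Theorem).** *There is an absolute constant $c>0$ with the following property. For all $m\ge K\ge3$, there is an instance with at most $K$ models, finitely many prices, bounded demand and strictly decreasing mean demand functions, together with a horizon $T$ and a policy $\pi$, such that every $m$-change policy $\pi'$ satisfies*
$$R_i^{\pi'}\le R_i^\pi-\frac{cK}{m}Tr_i^*\ \text{ for some }i,\qquad\text{and}\qquad\mathrm{Regret}_\Phi^{\pi'}\ge\Big(1+\frac{cK}m\Big)\mathrm{Regret}_\Phi^\pi .$$

*Proof Idea of Theorem 2.* The seller must run about $K/2$ separate tests. Each test has a setting, and the best setting depends on a likelihood ratio that moves like a random walk. With only about $m/K$ adjustments per test, the squared error of the setting is of order $K/m$. A poor setting yields less useful information, which lowers revenue for the rest of the horizon.

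*Proof of Theorem 2.* We construct a problem with abstract options and costs, and then realize it as a pricing problem. Let
$$\kappa=\Big\lfloor\frac{K-1}2\Big\rfloor,\quad\ell=2\Big\lceil\frac{4m}\kappa\Big\rceil,\quad\beta=\frac1{4\sqrt\ell},\quad T=\frac{100\kappa}{\beta^2}=1600\kappa\ell,\quad\omega=\frac1{200}.$$
Then $8m/\kappa\le\ell\le40m/K$.

**The auxiliary problem.** There is a model $0$, and there are two models $k$ and $k'$ for each index $k=1,\dots,\kappa$. An option consists of two vectors $v,w\in[0,1]^\kappa$ and at most one *test* $(k,u)$, where $u\in[1/2,2]$. Its cost per period under each model is
$$\Delta_0=I(\text{a test is made})+\frac1\kappa\sum_k(\omega v_k^2+w_k),\qquad\Delta_k=(1-v_k)^2,\qquad\Delta_{k'}=1-w_k .$$
Costs are not observed. They lie in $[0,3]$, and each model has an option of cost zero.

Without a test, the signal is blank. A test $(k,u)$ returns one of the following.

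- With probability $1-\beta^2$ it returns a *sign*. The sign is $+$ with probability $(1+\beta)/2$ under model $k$, and it is fair under all other models.
- With probability $\beta^2$ it returns a *verdict*. Under model $k'$ the verdict is "prime". Under model $k$ it is "unclear" with probability $1/(2u)$, and "yes" otherwise. Under all other models it is "unclear" with probability $1/(5-u^2)$, and "no" otherwise.

An index is *open* until its first verdict, and *closed* afterwards. Let $\mathcal C_i$ be the expected total cost under model $i$, and let
$$\mathcal C=\mathcal C_0+\frac1\kappa\sum_k(\omega\,\mathcal C_k+\mathcal C_{k'}).$$
Let $\mathcal C^*$ be the infimum of $\mathcal C$ over all policies.

On histories that are possible under model $0$, let $L_k$ be the likelihood ratio of model $k$ to model $0$. The corresponding ratio for $k'$ is $I(k\text{ open})$. Put $\chi(L)=\min_v\{v^2+L(1-v)^2\}=L/(1+L)$. Evaluating states at the start of each period, we have
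$$\mathcal C\ge\mathbb E_0\sum_{t=1}^T\Big[I(\text{test at }t)+\frac1\kappa\sum_k\big(I(k\text{ open})+\omega\chi(L_k)\big)\Big]. \tag{8}$$
Equality holds for a policy that chooses $v,w$ optimally and moves to a zero-cost option after "yes" or "prime".

Testing the indices in turn until each closes takes expected time $\kappa/\beta^2$. Also $\mathbb E_0\chi(L_k)\le1/2$ by Jensen's inequality. Hence
$$\mathcal C^*\le2\kappa/\beta^2+\omega T/2<T/40. \tag{9}$$

**The loss from a poor setting.** A test $(k,u)$ at $L_k=L$ lowers the expectation of $\chi(L_k)$ by
$$\Gamma(u,L)=(1-\beta^2)\Big[\chi(L)-\frac{\chi(L+\beta L)+\chi(L-\beta L)}2\Big]+\beta^2\big[\chi(L)-G(u,L)\big],$$
where $G(u,L)=(5-u^2+2u/L)^{-1}$ and $G(u,0)=0$. The first bracket equals
$$\frac{1+L}{(1+L)^2-\beta^2L^2}-\frac1{1+L}\le\frac{\beta^2}{1-\beta^2},$$
so $\Gamma\le2\beta^2$. Write $(k_t,u_t)$ for the test made in period $t$, if any. The right side of (8) equals $T(1+\omega/2)-\mathbb E_0\sum_{\text{tests}}\gamma_t$, where
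$$\gamma_t=\frac{T-t}\kappa\big(\beta^2I(k_t\text{ open})+\omega\Gamma(u_t,L_{k_t})\big)-1 .$$
A test of a closed index has $\gamma_t\le2T\omega\beta^2/\kappa-1=0$.

Given a policy $\pi'$, define an unrestricted policy that runs $\pi'$ internally, as follows.

- When $\pi'$ tests an open index, it tests the same index with the $u$ that minimizes $G$. It passes a sign on to $\pi'$. It replaces a verdict by one drawn under model $0$ for the setting $u_t$.
- In all other periods it makes no test, and gives $\pi'$ a signal drawn under model $0$.
- It makes the remaining choices so that (8) is an equality.

Under model $0$ the internal run has the law of $\pi'$, and the two runs have the same $L_k$ for each open $k$. The new policy has weighted cost at least $\mathcal C^*$. Comparing the two sums of $\gamma_t$ gives
$$\mathcal C(\pi')-\mathcal C^*\ge\mathbb E_0\sum_{\text{tests of open indices}}\frac{(T-t)\omega\beta^2}{\kappa}\Big[G(u_t,L_{k_t})-\min_uG(u,L_{k_t})\Big]. \tag{10}$$
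For $t\le T/2$ the coefficient is at least $1/4$. For $L\in[1/2,2]$ we have $1/G(u,L)=5+L^{-2}-(u-1/L)^2\le9$, so the bracket is at least $(u_t-1/L)^2/81$.

**Counting price changes.** Let $\pi'$ change its option at most $m$ times. Suppose first that, under model $0$, the expected number of indices still open after period $T/2$ is at least $\kappa/8$. Then (8) and (9) give $\mathcal C(\pi')-\mathcal C^*\ge T/16-T/40\ge\kappa$.

Now suppose that this expectation is less than $\kappa/8$. Under model $0$, draw in advance for each index the sequence of its signs and the positions of its verdicts. These do not depend on the settings. Call $k$ *good* if its first $\ell$ tests return signs and $L_k$ stays in $[1/2,2]$ during them.

Given that these tests return signs, $L_k$ is a martingale with variance at most $(1+\beta^2)^\ell-1\le e^{1/16}-1$. By Kolmogorov's inequality, $k$ is good with probability at least $\frac{15}{16}\big(1-4(e^{1/16}-1)\big)>5/8$. So in expectation at least $\kappa/2$ indices are both good and closed by period $T/2$.

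Split the first $\ell$ tests of each such index into consecutive pairs. The expected number of pairs is at least $\kappa\ell/4$. If the two settings in a pair differ, the second test begins a new phase. This happens for at most $m\le\kappa\ell/8$ pairs. Every other pair has one setting $u$ and two ratios $L$ and $L'=L(1\pm\beta)$, and
$$(u-1/L)^2+(u-1/L')^2\ge\tfrac12(\beta/L')^2\ge\beta^2/8 .$$
By (10),
$$\mathcal C(\pi')-\mathcal C^*\ge\frac{\kappa\ell}8\cdot\frac14\cdot\frac1{81}\cdot\frac{\beta^2}8=\frac{\kappa}{331776}.$$

This bound holds in both cases, and it exceeds $3\Lambda$ for $\Lambda=10^{-6}\kappa$. Choose a deterministic $\pi$ with $\mathcal C(\pi)$ close enough to $\mathcal C^*$. The weights in $\mathcal C$ sum to less than $3$, so every $m$-change policy $\pi'$ has
$$\mathcal C_i(\pi')\ge\mathcal C_i(\pi)+\Lambda\quad\text{for some }i. \tag{11}$$

**Realization by prices.** Keep only the finitely many options used by $\pi$, and one zero-cost option for each model. Number them $s=1,2,\dots$, and number the seven signals $\sigma=0,\dots,6$. Let $\lambda_i=1/(\mathcal C_i(\pi)+\Lambda/2)$, and let $n$ be a large integer.

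Option $s$ becomes the price $8^{-s}/n$. Demand at this price is the signal $\sigma$ plus an independent bulk order. The bulk order has size $n^28^s$ and arrives with probability $\lambda_i(4-\Delta_i(s))/n$.

As $n\to\infty$, the revenue per period tends to $\lambda_i(4-\Delta_i(s))$, so $r_i^*\to4\lambda_i$. For large $n$, mean demand is strictly decreasing in price, because $4-\Delta_i\in[1,4]$. The probability that any bulk order arrives tends to zero. Hence $\mathrm{Regret}_i=\lambda_i\mathcal C_i+o(1)$ uniformly over policies, where $\mathcal C_i$ is computed from the policy's behavior in the absence of bulk orders.

For large $n$ we therefore have $\mathrm{Regret}_\Phi^\pi\le1$. Under the model $i$ in (11),
$$R_i^\pi-R_i^{\pi'}\ge\frac{\Lambda r_i^*}5,\qquad\mathrm{Regret}_i^{\pi'}\ge1+\frac{\lambda_i\Lambda}2-o(1)\ge1+\frac\Lambda{10T}.$$
Since $\Lambda/T=10^{-6}/(1600\ell)$ and $\ell\le40m/K$, both claims follow. □

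### 4.3. Discussion on the Finite Hypothesis Assumption

The proof of (3) uses only the existence of a code, and not the number of models. It therefore applies to infinite families as well.

Suppose $\mathcal P$ is a compact interval, and one customer arrives per period and buys with probability $d(p)$. Call a family $\Phi$ *uniformly analytic* if, for all $d\in\Phi$, the functions $\log d$ and $\log(1-d)$ extend analytically to a common complex neighborhood of $\mathcal P$, with a common bound. One example is the set of all linear demand functions with values in a fixed compact subinterval of $(0,1)$. Another is the set of logit demand functions with bounded parameters.

**Proposition 1.** *Let $\Phi$ be uniformly analytic, $T\ge2$ and $\epsilon\in(0,1]$. For every policy $\pi$ there is a policy $\pi'$ that follows $\pi$, changes price $O(\epsilon^{-1}\log^6T)$ times, and satisfies*
$$N_d^{\pi'}(S)\le(1+\epsilon)N_d^\pi(S)+1/T\qquad\text{for all }d\in\Phi\text{ and all }S.$$
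*The conversion and the implied constant depend only on $\mathcal P$, the neighborhood and the bound.*

The proof is in Appendix A.3. Taking $\epsilon=1/\log T$ shows that any regret guarantee for such a family, including its leading constant, can be kept with $O(\log^7T)$ price changes.

## 5. Conclusion

We compared a seller who may change price $m$ times with an unrestricted seller who has the same $K$ demand hypotheses. In the worst case the limit costs a share $K/m$ of revenue, up to logarithms in $m$, whatever the horizon and the demand distributions.

Three questions remain open. We have not determined the logarithmic factors. Our lower bound uses specially designed demand distributions, so the worst case may be smaller for Bernoulli or Poisson demand. Finally, we do not know whether the conversion can be carried out in time polynomial in $K$.

## Appendix A: Additional Proofs of the Results in Section 4

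### A.1. Proof of Lemma 1

We use induction on $t$. Condition on $h_{t-1}$, so that $Y_{t-1}$ has law $M:=M_{t-1}$. A block adds an independent vector with law $Q=\nu_t\phi(\nu_t)$, and $M':=M'_t=QM$.

Let $O(y)$ be the expected number of blocks begun from $y$. Counting first blocks and later blocks separately,
$$O(y)=(M-M')_+(y)+(QO)(y)\min\{1,M(y)/M'(y)\},$$
where the minimum is read as $0$ if $M'(y)=0$.

Each block increases the first coordinate. Both $O$ and $M$ vanish where that coordinate is negative. If $O=M$ at all points with smaller first coordinate than $y$, then $(QO)(y)=M'(y)$, and
$$O(y)=(M-M')_+(y)+\min\{M,M'\}(y)=M(y).$$
Thus $O=M$. In particular, the expected number of blocks is one, so step 3 terminates. Moreover, no block ends at a point where $M'=0$.

An inactive round reaches step 4 at $y$ with probability $\min\{M,M'\}(y)$. An active round does so with probability $(QO)(y)\,(1-M(y)/M'(y))_+=(M'-M)_+(y)$. So the balance entering step 4 has law $M'$. With $z=z(a_t,x)$, the probability that $x_t=x$ and $Y_t=y$ is
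$$M'(y+z)\cdot\frac{f_0(x\mid a_t)M_t(y)}{M'(y+z)}=f_0(x\mid a_t)M_t(y).\qquad\square$$

### A.2. Proof of Lemma 2

Let $W_t=\prod_{s\le t}\psi(\nu_s)$, so that $M_t=W_t^{J^2}$. Let $b_t$ be the largest $b\in\{1,2,4,\dots,2^J\}$ such that
$$\|W_{t-1}(1-A_b(\nu_t))\|\le1/2 .$$
It exists because $A_1=1$.

**Step 1: entropy bounds the sum of $1/b_t$.** Let $W$ and $A$ be probability measures, and put $\widehat W=(W+WA)/2$. Then $H(WA)\ge H(W)$, and by Pinsker's inequality,
$$H(\widehat W)=\frac{H(W)+H(WA)}2+\frac{\mathrm{KL}(W,\widehat W)+\mathrm{KL}(WA,\widehat W)}2\ge H(W)+\frac18\|W-WA\|^2 .$$
The polynomial $\psi$ is a convex combination of $1$ and the polynomials $(1+A_b)/2$, the latter with weights $2\alpha/b$. If $b_t<2^J$, concavity of entropy and the term $b=2b_t$ give
$$H(W_t)-H(W_{t-1})\ge\frac{\alpha}{b_t}\cdot\frac18\cdot\frac14=\frac\alpha{32b_t}.$$
For all other $t$ the increment is nonnegative.

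The measure $W_n$ is supported in $[-2^{8J},2^{8J}]^D$, so $H(W_n)\le6DJ$. Hence
$$\sum_{t=1}^n\frac1{b_t}\le\frac{192DJ}\alpha+n2^{-J}\le\frac{193DJ^4}\epsilon. \tag{12}$$

**Step 2: a convolution power is almost invariant in norm.** Fix $t$. Write $\nu=\nu_t$, $b=b_t$, $W=W_{t-1}$, $A=A_b(\nu)$ and $E=W-WA$. Then $\|E\|\le1/2$, and
$$V:=W^J=E^J+WA\sum_{j=0}^{J-1}E^jW^{J-1-j}.$$
Since $(1-\nu)A=(1-\nu^b)/b$ has norm at most $2/b$,
$$\|(1-\nu)V\|\le2\cdot2^{-J}+4/b\le6/b .$$

**Step 3: a further power is almost invariant pointwise.** Let $\gamma=12/b$ and $F=(1-\nu)V-\gamma V$. Define $U_0=0$ and $U_{j+1}=(F+\nu U_j)_+$. This sequence is nondecreasing. By induction $U_j\le V$, because $F+\nu V\le V$. Its limit $U$ satisfies $U=(F+\nu U)_+$ and $0\le U\le V$.

Sum this identity over $\Omega=\{U>0\}$. We get $\|U\|\le F(\Omega)+\|U\|$, so $F(\Omega)\ge0$. By Step 2, $\gamma V(\Omega)\le6/b$. Hence $\|U\|\le V(\Omega)\le1/2$.

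The inequality $U\ge F+\nu U$ can be rewritten as $(1-\nu)(V-U)\le\gamma V$. Now
$$M:=M_{t-1}=V^J=U^J+(V-U)\sum_{j=0}^{J-1}U^jV^{J-1-j}.$$
Multiplying by $1-\nu$ and using $0\le U\le V$, we obtain
$$(1-\nu)M\le J\gamma M+U^J,\qquad\|U^J\|\le2^{-J}. \tag{13}$$

**Step 4: from one observation to a block.** If $J\gamma\le1$, iterating (13) gives $\nu^kM\ge(1-J\gamma)^kM-\sum_{j<k}\nu^jU^J$. Therefore, for all $k\ge1$,
$$M-\nu^kM\le kJ\gamma M+\sum_{j<k}\nu^jU^J .$$
This inequality is trivial if $J\gamma>1$. Average it over $k=1+\xi$, which has mean at most $2$. The result is
$$M-M_t'\le2J\gamma M+U',\qquad\text{where } U'\ge0 \text{ and }\|U'\|\le2^{1-J}.$$

Let $B_t=\{y:U'(y)>M(y)/n\}$ and $\theta_t=24J/b_t+1/n$. Then $M(B_t)\le2n2^{-J}$, and $q_t\le\theta_t$ on $\mathrm{supp}(M)\setminus B_t$. By (12), $\sum_t\theta_t\le4632DJ^5/\epsilon+1\le4700DJ^5/\epsilon$. □

### A.3. Proof of Proposition 1

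Parametrize $\mathcal P$ affinely by $[-1,1]$. Treat each period as one action, so that $n=T$, and let $f_0=1/2$. We use Bernstein's bound (Trefethen 2013, Theorem 8.1). It states that if a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-axes summing to $\varrho>1$, then its $k$-th Chebyshev coefficient is at most $2B\varrho^{-k}$ in absolute value.

Let $\mathsf T_k$ be the Chebyshev polynomials. For $x\in\{0,1\}$ we thus have
$$\log(2f_d(x\mid p))=\sum_{k\ge0}c_{d,x,k}\mathsf T_k(p),\qquad|c_{d,x,k}|\le2B\varrho^{-k},$$
with $B$ and $\varrho$ independent of $d\in\Phi$.

After its two prescribed entries, let $z(p,x)$ have the entries
$$z_{x',k}=I(x=x')\lfloor2^{6J}\mathsf T_k(p)\rfloor,\qquad x'\in\{0,1\},\ 0\le k<k_0 .$$
Let $u_d(z)=\eta z_1+2^{-6J}\sum_{x',k}c_{d,x',k}z_{x',k}$.

For some $k_0=O(J)$, the truncation error is at most $\eta/2$. Once $J$ exceeds a constant, the rounding error is also at most $\eta/2$. Then $0\le u_d(z)-\log(f_d/f_0)\le2\eta$, so this is a code of dimension $O(J)$.

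Take $J=\lceil4\log_2T\rceil$ plus a sufficiently large constant. Draw the random seed of $\pi$ and apply LAZY once. The number of phases is $O(J^6/\epsilon)$, and the additive term in (3) is $10T^32^{-J}\le1/T$. □
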